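\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\symm}{\mathbb S}
\newcommand{\mA}{\mathcal A}
\newcommand{\mC}{\mathcal C}
\newcommand{\mD}{\mathcal D}
\newcommand{\mG}{\mathcal G}
\newcommand{\mH}{\mathcal H}
\newcommand{\mL}{\mathcal L}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\tr}{\mathbf{Tr}}
\newcommand{\Diag}{\mathbf{Diag}}
\newcommand{\sign}{\mathbf{sign}}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmin}{argmin}

\title{Rank one suffices: semidefinite optimization via restarted alternating direction method of multipliers}
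\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the alternating direction method of multipliers (ADMM) on the splitting $Z=xy^\top$, $x=y$ of a semidefinite program, where $x$ and $y$ are single vectors. General optimality guarantees for factorized methods have so far required wide factors. We prove that one column suffices for every bounded convex semidefinite program, whatever the rank of its solutions, if the factors are periodically redrawn near the origin and the matrix multiplier is kept. The iterate $Z$ becomes an approximate solution, and the rescaled iterate $y$ becomes an approximate Gaussian sample with that covariance. With error $\epsilon$ measured in a weighted entrywise norm, the number of iterations is polynomial in $\log n$ and $1/\epsilon$. No genericity, smoothness, constraint qualification or bound on the multipliers is assumed. In particular, on every weighted graph, the sign of the iterate is in expectation a $(0.878-\epsilon)$-approximate maximum cut, computed in nearly linear time.
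\end{abstract}

\section{Introduction}

Our subject is the convex semidefinite program (SDP)
\begin{equation}\label{eq:main}
p^\star=\min_{Z\in\symm^n}\ f(Z_\Omega),\quad\text{s.t.}\quad Z_\Omega\in\mD,\quad Z\succeq0 .
\end{equation}
Here $\Omega$ is a symmetric sparsity pattern containing the diagonal, $\symm^n_\Omega$ is the space of symmetric matrices supported on $\Omega$, and $Z_\Omega$ is $Z$ with the entries outside $\Omega$ set to zero. The set $\mD\subset\symm^n_\Omega$ is compact and convex, and $f$ is convex, lower semicontinuous and bounded on $\mD$. We assume that \eqref{eq:main} is feasible, and scale it so that
\begin{equation}\label{eq:scale}
|Z_{ij}|\le1\quad\text{and}\quad|f(Z)|\le1\qquad\text{for all }Z\in\mD .
\end{equation}

Sun \cite{sun} treats SDPs with diagonal or trace constraints by writing $Z=(XY^\top)_\Omega$, $X=Y$, with $X,Y\in\R^{n\times r}$, and applying ADMM. The analysis there concerns convergence to stationary points. It links them to global optimality only when $r\ge\sqrt{2n}$ and the limit is second-order critical. Yet the experiments in \cite{sun} find good cuts already at $r=1$, and that case is left unexplained. A theory of stationary points cannot explain it, since at $r=1$ every cut of a graph is stationary.

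We show that ADMM at $r=1$ can do all that the convex relaxation does. The method is a multi-start scheme. It runs ADMM for a fixed number of steps from a small random vector, then draws a new vector and continues with the same matrix multiplier. The factors do not converge. Their \emph{distribution} solves the problem, and a distribution on vectors can have covariance of any rank.

Errors are measured with a weight matrix $\omega\in\symm^n_\Omega$, positive on $\Omega$, whose diagonal $\pi_i=\omega_{ii}$ satisfies
\begin{equation}\label{eq:weights}
\sum_i\pi_i=1,\qquad \pi_i\ge\frac1{2n},\qquad\sum_{j\ne i}\omega_{ij}\le\frac{\pi_i}2 .
\end{equation}
Any such $\omega$ may be chosen. We write $\|A\|_{\omega,1}=\sum_{ij}\omega_{ij}|A_{ij}|$.

Our main result is Theorem \ref{thm:main}. After $(\log n+1/\epsilon)^{O(1)}$ iterations, the method returns a matrix $Z\in\mD$ and a vector $y$. In expectation, $f(Z)\le p^\star+\epsilon$, the matrix $Z$ is within $\epsilon$ of some $V\succeq0$ in $\|\cdot\|_{\omega,1}$, and a fixed multiple of $y$ is within $\epsilon$ of a sample from $N(0,V)$. The iteration therefore performs randomized rounding as well. For MAX-CUT, $\sign(y)$ attains the Goemans--Williamson ratio up to $\epsilon$, in nearly linear time (Corollary \ref{cor:maxcut}).

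These are complexity statements in exact arithmetic. The exponents are large and we have not optimized them. They apply to the restarted method with fixed penalties, and we make no claim about the increasing penalty schedule of \cite{sun}.

\section{Applications}\label{sec:app}

Two choices of $\omega$ cover our examples. The \emph{uniform weights} are $\omega_{ii}=1/n$ and $\omega_{ij}=1/(2n^2)$ on the rest of $\Omega$. For a weighted graph with adjacency matrix $A\ge0$, scaled so that $\sum_{ij}A_{ij}=1/4$, the \emph{graph weights} are
\[
\omega_{ij}=A_{ij}\quad(i\ne j),\qquad\omega_{ii}=2\sum_jA_{ij}+\frac1{2n},
\]
and $\Omega$ consists of the edges and the diagonal. Both choices satisfy \eqref{eq:weights}. We also set
\[
\mD_1=\{Z\in\symm^n_\Omega:\ Z_{ii}=1,\ |Z_{ij}|\le1\}.
\]

\subsection{Combinatorial problems}
The MAX-CUT relaxation is \eqref{eq:main} with the graph weights and
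\begin{equation}\label{eq:maxcut}
\mD=\mD_1,\qquad f(Z)=-\sum_{ij}A_{ij}(1-Z_{ij}).
\end{equation}
For $\sigma\in\{-1,1\}^n$ we have $f(\sigma\sigma^\top)=-4\,\mathrm{cut}(\sigma)$. Goemans and Williamson \cite{gw} proved that if $W\succeq0$ has unit diagonal and $w\sim N(0,W)$, then
\begin{equation}\label{eq:gw}
4\,\E\,\mathrm{cut}(\sign(w))\ge-\alpha_{\rm GW}f(W_\Omega),\qquad\alpha_{\rm GW}=0.878\ldots
\end{equation}
Beating this ratio is NP-hard under the unique games conjecture \cite{kkmo}, and a recent preprint \cite{openai} announces unconditional NP-hardness.

\paragraph{Community detection}
Let $z\in\{-1,1\}^n$ satisfy $\one^\top z=0$. In the stochastic block model, each pair $i\ne j$ is joined independently, with probability $p$ if $z_i=z_j$ and $q$ otherwise. With $A$ the unscaled adjacency matrix, we take the full pattern $\Omega$, the uniform weights, and
\begin{equation}\label{eq:sbm}
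\mD=\mD_1,\qquad f(Z)=\frac{\tr(CZ)}{2n^2},\qquad C=\frac{p+q}2\one\one^\top-A .
\end{equation}
For $p=a\log n/n$ and $q=b\log n/n$ with $a>b$, the information-theoretic threshold for recovering $\pm z$ exactly is $\sqrt a-\sqrt b=\sqrt2$ \cite{abh}.

\subsection{Other semidefinite programs}
\paragraph{Fitting partial observations}
Suppose that correlations $C_{ij}\in[-1,1]$ are observed on the edges of a graph. The best fitting correlation matrix solves \eqref{eq:main} with the graph weights, $\mD=\mD_1$, and $f(Z)=\frac14\sum_{i\ne j}\omega_{ij}(Z_{ij}-C_{ij})^2$. The nonsmooth loss $\sum_{i\ne j}\omega_{ij}|Z_{ij}-C_{ij}|$ is also allowed.

\paragraph{Standard form}
Consider a linear SDP with constraints $\mA(Z)=b$ and a bounded feasible set, scaled to lie in the unit Frobenius ball. It has the form \eqref{eq:main} with the full pattern and $\mD=\{Z:\mA(Z)=b,\ \|Z\|_F\le1\}$.

\section{Related work}

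\paragraph{Wide factors}
For the Burer--Monteiro factorization \cite{bm} of a smooth SDP with $m$ constraints, second-order critical points are optimal for almost every cost once $r(r+1)/2>m$ \cite{bvb}. Polynomial running times are known near this width in a smoothed model \cite{cm}. The width cannot be substantially reduced \cite{ww}, and for exceptional MAX-CUT costs spurious local minima persist up to $r=n/2$ \cite{osv}.

\paragraph{Narrow factors}
Under unit diagonal constraints, second-order critical points of width $r\ge2$ miss the optimum by at most a fraction $1/(r-1)$ of the range of the objective \cite{mmmo}. The sharp fraction is $1/r$ \cite{wx}, and bounds of this type extend to certain polyhedral constraints \cite{lmz}. The iteration bounds for the corresponding algorithms \cite{mmmo,eopv} grow polynomially with $n$. These results say nothing at $r=1$. The matching lower bounds concern critical points, so they do not apply to our method.

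\paragraph{Matrix exponential methods}
Nearly linear time algorithms with the Goemans--Williamson ratio are already known through matrix multiplicative weights \cite{ak,lp}, and their bounds are much better than ours. We borrow the trace-exponential potential from this literature. Closest to our analysis are the rank-one sketch of Carmon, Duchi, Sidford and Tian \cite{cdst}, which applies a matrix exponential to one random vector, and randomized dual ascent for entropically regularized SDPs \cite{lindsey,cl}. The idea of representing a solution by a Gaussian sample appears in the Frank--Wolfe method of Shinde, Narayanan and Saunderson \cite{sns}.

\subsection{ADMM for factorized problems}
Bilinear splittings like that of \cite{sun} are also used in \cite{cg,lorads}. Chen and Goulart \cite{cg} prove convergence to stationary points under diagonal constraints, and obtain an $O(1/r)$ error after adding negative curvature steps. At $r=1$, the iteration resembles amplitude feedback heuristics for Ising machines \cite{leleu}, which have been interpreted as multiplier methods \cite{vxy}. That a small random initialization makes a factorized method act like a power iteration is known from matrix sensing \cite{ss}.

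To our knowledge, the literature contains neither a general optimality guarantee for factorized ADMM at $r=1$, nor a worst-case polylogarithmic iteration bound for it at any width.

\section{Rank-one ADMM on full SDP}

From now on, vectors carry the inner product $\langle a,b\rangle=\sum_i\pi_ia_ib_i$, with norm $\|\cdot\|$. Matrices carry $\langle A,B\rangle_\omega=\sum_{ij}\omega_{ij}A_{ij}B_{ij}$, with $\|A\|_\omega^2=\langle A,A\rangle_\omega$. Products and quotients of vectors are entrywise. For $S\in\symm^n_\Omega$, define the matrix
\[
\mH(S)_{ij}=\omega_{ij}S_{ij}/\pi_i .
\]
It is self-adjoint for $\langle\cdot,\cdot\rangle$, and
\[
\langle S,ab^\top\rangle_\omega=\langle a,\mH(S)b\rangle,\qquad\mH(I)=I .
\]

All parameters are determined by one integer $\tau$:
\begin{equation}\label{eq:param}
T=\tau^2,\quad R=\tau^4,\quad\rho=2\tau^{14},\quad\beta=\tau^{-36},\quad N=\tau^{16},\quad J=\tau^{21}.
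\end{equation}
Let $\mC=[-R,R]^n$, let $\delta$ denote an indicator function, and put
\[
F(Z)=f(Z)+\delta_\mD(Z)-\langle I,Z\rangle_\omega+\frac1{2\tau}\|Z\|_\omega^2 .
\]
The linear term is constant on $\mD$ when the diagonal is fixed. In general it cancels a trace penalty that the small initialization creates. We apply ADMM to
\begin{equation}\label{eq:split}
\min_{Z\in\symm^n_\Omega,\ x,y\in\R^n}\ F(Z)+\delta_\mC(y),\quad\text{s.t.}\quad Z=(xy^\top)_\Omega,\quad x=y,
\end{equation}
whose augmented Lagrangian, with multipliers $S\in\symm^n_\Omega$ and $u\in\R^n$, is
\[
\mL=F(Z)+\delta_\mC(y)+\langle u,x-y\rangle+\langle S,Z-xy^\top\rangle_\omega+\frac\rho2\|x-y\|^2+\frac\beta2\|Z-xy^\top\|_\omega^2 .
\]
We do not assume that \eqref{eq:split} itself is feasible.

\subsection{Restarted ADMM}
Algorithm \ref{alg} uses the splitting of \cite[Algorithm 1]{sun} at $r=1$. Besides the restarts and the two added terms in $F$, it differs in having two fixed weighted penalties, a symmetrized multiplier update, and an exact $Z$ step taken after the $x$ step. We call one pass of the outer loop a \emph{run}.

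\begin{algorithm}[ht]
\caption{Restarted rank-one ADMM for solving \eqref{eq:main}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $f$, $\mD$, $\omega$, $\tau$
\State \textbf{Initialize:} $S=0$, $Z=\argmin F$
\For{$\nu=0,\ldots,J-1$}
\State Record $Z_\nu=Z$, and draw independent $g_i\sim N(0,1/\pi_i)$
\State Set $x=y=e^{-T}g$ and $u=\mH(S)y$
\For{$k=1,\ldots,N$}
\State Minimize $\mL$ over $y$, then over $x$, then over $Z$
\State $S\gets S+\beta\big(Z-\tfrac12(xy^\top+yx^\top)\big)_\Omega$, \quad $u\gets u+\rho(x-y)$
\EndFor
\State Record $y_\nu=y$
\EndFor
\State \textbf{Outputs:} $(Z_\nu,y_\nu)$ for an independent, uniformly random $\nu\in\{0,\ldots,J-1\}$
\end{algorithmic}
\end{algorithm}

\paragraph{Minimizing over $y$ and $x$}
Let $Q=\mH(S+\beta Z)$ and $\kappa(a)_i=\sum_j\omega_{ij}a_j^2/\pi_i$. The two steps are
\begin{equation}\label{eq:updates}
y^+=\proj_\mC\left(\frac{\rho x+Qx+u}{\rho+\beta\kappa(x)}\right),\qquad x^+=\frac{\rho y^++Qy^+-u}{\rho+\beta\kappa(y^+)} .
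\end{equation}
They cost $O(|\Omega|)$ operations. Appendix \ref{app:updates} gives the derivation.

\paragraph{Minimizing over $Z$}
This is a proximal step for $f+\delta_\mD$ in the norm $\|\cdot\|_\omega$, and it does not involve the semidefinite cone. In the examples of Section \ref{sec:app} with $\mD=\mD_1$, it separates into scalar problems with closed-form solutions. A whole iteration then takes $O(|\Omega|)$ time and memory.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
There are absolute constants $c$ and $\tau_0$ with the following property. Let \eqref{eq:main} be feasible, assume \eqref{eq:scale} and \eqref{eq:weights}, and let $\tau\ge\max\{\tau_0,100\log n\}$. Let $(Z,y)$ be the output of Algorithm \ref{alg}, which takes $\tau^{37}$ iterations. Then $Z\in\mD$, and there are a random matrix $V\succeq0$ and a random vector $v$ such that
\begin{align}
\E f(Z)&\le p^\star+c\,\tau^{-1},\label{eq:T1}\\
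\E\|Z-V\|_{\omega,1}&\le c\,\tau^{-1/2},\label{eq:T2}\\
\E\big\|y/\sqrt{2T}-v\big\|^2&\le c\,\tau^{-4}.\label{eq:T3}
\end{align}
Given $\nu$ and the runs before run $\nu$, the matrices $Z$ and $V$ are fixed and $v\sim N(0,V)$.
\end{theorem}
\begin{proof}
The proof occupies Appendix \ref{app:proof}.
\end{proof}

The mechanism is as follows. Let $H=\mH(S)$ at the start of a run. While the factors are small, ADMM is nearly linear and follows the Gaussian path $e^{tH-TI}g$, $0\le t\le T$. If it stayed on this path, the total change of $S$ over the run would be a stochastic gradient step on a smoothed dual objective.

The difficulty is that single coordinates of the path can have variance polynomial in $n$, while $R$ is only polylogarithmic. The iterates can therefore leave the path. We bound their deviation by a quantity $\Gamma$ that also appears, with a favorable sign, in the change of the dual objective. A run that is far from Gaussian then makes a correspondingly large amount of dual progress, so such runs are rare.

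\begin{corollary}\label{cor:general}
For every feasible problem \eqref{eq:main} satisfying \eqref{eq:scale} and every $\epsilon\in(0,1)$, Algorithm \ref{alg} finds in $(n/\epsilon)^{O(1)}$ iterations a matrix $Z\in\mD$ with $\E f(Z)\le p^\star+\epsilon$ and $\E\|Z-V_\Omega\|_F\le\epsilon$ for some random $V\succeq0$.
\end{corollary}
\begin{proof}
The uniform weights give $\|A_\Omega\|_F\le2n^2\|A\|_{\omega,1}$. Take $\tau$ of order $n^4/\epsilon^2$.
\end{proof}

\section{Rank-one ADMM on SDP with unit diagonal}

When the diagonal is fixed, the covariance can be made exactly feasible, and the signs of the iterate can be compared with hyperplane rounding. We set $\sign(0)=1$.

\begin{theorem}\label{thm:diag}
In the setting of Theorem \ref{thm:main}, let $\mD=\mD_1$ and let $f$ be $1$-Lipschitz on $\mD_1$ for $\|\cdot\|_{\omega,1}$. Then there are a random matrix $W$, feasible for \eqref{eq:main}, and a vector $w$ with conditional law $N(0,W)$, such that
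\[
\E f(W_\Omega)\le p^\star+O(\tau^{-1/2}),\qquad\sum_i\pi_i\Pr[\sign(y_i)\ne\sign(w_i)]=O(\tau^{-1/6}).
\]
\end{theorem}
\begin{proof}
Put $w_i=v_i/\sqrt{V_{ii}}$, using an independent standard normal variable if $V_{ii}=0$. Let $W$ be the conditional covariance of $w$. It is feasible, and $V_{ij}=\sqrt{V_{ii}V_{jj}}\,W_{ij}$.

Set $\zeta=\sum_i\pi_i|V_{ii}-1|\le\|Z-V\|_{\omega,1}$. Since $|V_{ij}-W_{ij}|\le|V_{ii}-1|+|V_{jj}-1|$, we have $\|V-W\|_{\omega,1}\le3\zeta$. The first claim follows from \eqref{eq:T1} and \eqref{eq:T2}.

Next, $\E\|v-w\|^2=\E\sum_i\pi_i(\sqrt{V_{ii}}-1)^2\le\E\zeta$. With \eqref{eq:T3}, this gives $\E\|y/\sqrt{2T}-w\|^2=O(\tau^{-1/2})$. For any $a>0$, the signs at $i$ can differ only if $|w_i|\le a$ or $|y_i/\sqrt{2T}-w_i|\ge a$. The sum in the second claim is therefore at most $a+O(\tau^{-1/2}/a^2)$. Take $a=\tau^{-1/6}$.
\end{proof}

\begin{corollary}\label{cor:maxcut}
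For every graph with $n$ vertices and $m$ nonnegatively weighted edges, and every $\epsilon\in(0,1)$, Algorithm \ref{alg} applied to \eqref{eq:maxcut} with a suitable $\tau=O(\log n+\epsilon^{-6})$ satisfies
\[
\E\,\mathrm{cut}(\sign(y))\ge(\alpha_{\rm GW}-\epsilon)\max_\sigma\mathrm{cut}(\sigma).
\]
It uses $(m+n)(\log n+1/\epsilon)^{O(1)}$ arithmetic operations.
\end{corollary}
\begin{proof}
Changing the signs on a set $K$ changes the cut by at most $\frac12\sum_{i\in K}\pi_i$. By \eqref{eq:gw} and Theorem \ref{thm:diag}, the expected cut is at least $-\alpha_{\rm GW}p^\star/4-O(\tau^{-1/6})$. In our scaling, $-p^\star/4\ge\max_\sigma\mathrm{cut}(\sigma)\ge1/16$.
\end{proof}

\begin{corollary}
Consider the block model with $p=a\log n/n$, $q=b\log n/n$, where $a>b>0$ are fixed and $\sqrt a-\sqrt b>\sqrt2$. Algorithm \ref{alg} applied to \eqref{eq:sbm} with $\tau=n^{11}$ returns $\sign(y)=\pm z$ with probability $1-o(1)$.
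\end{corollary}
\begin{proof}
Hajek, Wu and Xu \cite{hwx} show that with probability $1-o(1)$, $\min_iz_i(Az)_i\ge\log n/\log\log n$ and $A-\E A$ has spectral norm $O(\sqrt{\log n})$. Fix such a graph. The usual dual certificate $G=\Diag(z_i(Az)_i)+C$ satisfies $Gz=0$. Since $C=pI-\frac{p-q}2zz^\top-(A-\E A)$, we have $G\succeq I-zz^\top/n$ for large $n$. Hence every feasible $W$ obeys
\[
\tr(CW)-z^\top Cz=\tr(GW)\ge\frac1n\sum_{ij}(1-z_iz_jW_{ij}).
\]
Theorem \ref{thm:diag} now gives $\E(1-z_1z_jW_{1j})=O(n^3\tau^{-1/2})$ for each $j$. Two standard normal variables with correlation $t$ have opposite signs with probability at most $\sqrt{1-t}$. So $\sign(w)\ne\pm z$ with probability $O(n^{5/2}\tau^{-1/4})$. Finally, $\sign(y)\ne\sign(w)$ with probability $O(n\tau^{-1/6})$.
\end{proof}

\paragraph{Remark}
The number of iterations in Corollary \ref{cor:maxcut} must grow with $n$, for any choice of the parameters. This follows from a standard locality argument. Take a nonbipartite $d$-regular Ramanujan graph of girth $\Omega_d(\log n)$ \cite{lps}. Its cuts contain at most a fraction $\frac12+d^{-1/2}$ of the edges. Two disjoint copies of this graph have the same weights and the same local neighborhoods as its bipartite double cover. After $k$ iterations, $y_i$ depends only on the data and samples within distance $O(k)$ of $i$. So for $k\le c_d\log n$, the sign of the iterate cuts in expectation at most a fraction $\frac12+d^{-1/2}$ of the edges of the double cover, although all of them can be cut.

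\section{Conclusion}
With restarts, ADMM on a rank-one factorization solves bounded convex SDPs with solutions of any rank, and its iterates are approximate Gaussian samples from the solution. For MAX-CUT this gives the Goemans--Williamson ratio in polylogarithmically many iterations. It remains open whether the exponents can be made practical, and whether a single random initialization gives the same guarantee.

\appendix

\section{Derivation of the updates}\label{app:updates}
Up to terms that do not involve $y$,
\[
\mL=\delta_\mC(y)+\sum_i\pi_i\Big[\tfrac12(\rho+\beta\kappa(x)_i)y_i^2-(\rho x+Qx+u)_iy_i\Big].
\]
This is separable, which gives the first formula in \eqref{eq:updates}. The second follows in the same way, and it implies
\begin{equation}\label{eq:u}
u^+=Qy^+-\beta\kappa(y^+)x^+,\qquad x^+-y^+=(u^+-u)/\rho .
\end{equation}

For $S\in\symm^n_\Omega$, define
\[
\mZ(S)=\argmin_Z\{F(Z)+\langle S,Z\rangle_\omega\},\qquad\varphi(S)=-\min_Z\{F(Z)+\langle S,Z\rangle_\omega\}.
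\]
The function $F$ is $1/\tau$-strongly convex. Hence $\varphi$ is convex and $\nabla\varphi=-\mZ$ is $\tau$-Lipschitz, all with respect to $\langle\cdot,\cdot\rangle_\omega$. The optimality condition of the $Z$ step reads $0\in\partial F(Z^+)+S^+$. Therefore
\begin{equation}\label{eq:prox}
Z^+=\mZ(S^+),\qquad S^+=\prox_{\beta\varphi}\Big(S-\tfrac\beta2\big(x^+y^{+\top}+y^+x^{+\top}\big)_\Omega\Big).
\end{equation}
The relation $Z=\mZ(S)$ also holds at initialization, so it holds after every iteration and at the start of every run.

\section{Convergence analysis}\label{app:proof}

All implied constants are absolute, $\tau$ is sufficiently large, and $n\le e^{\tau/100}$. Set
\[
h=2/\rho=\tau^{-14},\qquad s=\beta N=\tau^{-20},\qquad\eta=sR^2=h\tau^2=\tau^{-12},\qquad t_k=kh .
\]
Then $t_N=T$ and $sJ=\tau$.

For a matrix, $\|\cdot\|$ is the operator norm induced by our vector norm, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\|\cdot\|_{\max}$ is the largest absolute entry. From \eqref{eq:weights},
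\begin{equation}\label{eq:norms}
\begin{gathered}
\|a\|\le\|a\|_\infty\le\sqrt{2n}\,\|a\|,\qquad\|ab^\top\|_{\omega,1}\le\tfrac32\|a\|\|b\|,\\
\|\mH(S)\|\le\|\mH(S)\|_\infty\le\tfrac32\|S\|_{\max},\qquad\|\mH(S)\|\le\sqrt{2n}\,\|S\|_\omega .
\end{gathered}
\end{equation}
The last bound holds because $\tr\,\mH(S)^2=\sum_{ij}\omega_{ij}^2S_{ij}^2/(\pi_i\pi_j)$.

Until Section \ref{sec:sum} we study one run, conditionally on the earlier ones. It starts from $S$ and $Z=\mZ(S)$ and ends with multiplier $S'$. We write $H=\mH(S)$. A superscript $k$ denotes the value after $k$ iterations of the run.

\subsection{Deterministic bounds}

\begin{lemma}\label{lem:euler}
Assume $\|H\|_\infty\le5\tau$ and $\|y^0\|_\infty\le1$. Let $|\cdot|$ be either $\|\cdot\|$ or $\|\cdot\|_\infty$. Throughout the run,
\[
\|S^k-S\|_{\max}\le3\eta,\qquad|Q^k-H|\le6\eta,\qquad|x^k-y^k|\le42h\eta|y^k| .
\]
Moreover $y^{k+1}=\proj_\mC(\hat y^k)$, where
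\begin{equation}\label{eq:euler}
|\hat y^k-(I+hH)y^k|=O(h\eta)|y^k|,\qquad|\hat y^k-y^k|\le6h\tau|y^k| .
\end{equation}
\end{lemma}
\begin{proof}
We prove by induction that $|u^k-Hy^k|\le8\eta|y^k|$ and $|x^k-y^k|\le42h\eta|y^k|$. Both left sides vanish at $k=0$.

Suppose the bounds hold up to step $k$. All iterates so far have $\|y\|_\infty\le R$ and $\|x\|_\infty\le2R$. So $\|S^k-S\|_{\max}\le s(1+2R^2)\le3\eta$, and \eqref{eq:norms} gives $|Q^k-H|\le6\eta$. Also $\beta\|\kappa(a)\|_\infty\le\eta$ whenever $\|a\|_\infty\le2R$. The vector projected in \eqref{eq:updates} is
\[
\hat y^k=\frac{x^k+\frac h2(Q^kx^k+u^k)}{1+\frac h2\beta\kappa(x^k)},
\]
and substituting these bounds gives \eqref{eq:euler}.

Since $y^k\in\mC$, we get $|y^{k+1}-y^k|\le6h\tau|y^k|$, and hence $|y^k|\le2|y^{k+1}|$. The second formula in \eqref{eq:updates} gives $|x^{k+1}|\le2|y^{k+1}|$. By \eqref{eq:u}, $|u^{k+1}-Hy^{k+1}|\le8\eta|y^{k+1}|$ and
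\[
|x^{k+1}-y^{k+1}|\le\tfrac h2\big(30h\tau^2|y^k|+8\eta|y^{k+1}|+8\eta|y^k|\big)\le42h\eta|y^{k+1}| .\qedhere
\]
\end{proof}

Define the average
\[
M=\frac1N\sum_{k=0}^{N-1}y^ky^{k\top}\succeq0 .
\]
Under the assumptions of Lemma \ref{lem:euler}, the entries of $x^{k+1}(y^{k+1})^\top-y^ky^{k\top}$ are $O(h\tau R^2)=O(\tau^{-5})$. Also $\|Z^k-Z\|_\omega=O(\tau\eta)$, because $\mZ$ is $\tau$-Lipschitz. Summing the multiplier updates, we find $\hat Z\in\symm^n_\Omega$ with
\begin{equation}\label{eq:step}
S'=S+s(\hat Z-M_\Omega),\qquad\|\hat Z\|_{\max}\le2,\qquad\|\hat Z-Z\|_\omega=O(\tau^{-5}).
\end{equation}

The next lemma shows that the multipliers stay bounded.

\begin{lemma}\label{lem:bounded}
Suppose that each of the first $\nu\le J$ runs has $\|y^0\|_\infty\le1$. Then the multiplier $S$ after these runs satisfies $\|\mH(S)\|_\infty\le5\tau$ and $\|S\|_\omega\le4\tau$.
\end{lemma}
\begin{proof}
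Let $E_i(S)=\sum_j\omega_{ij}S_{ij}^2/\pi_i$. Then $\|S\|_\omega^2=\sum_i\pi_iE_i$, and $\sum_j|H_{ij}|\le\sqrt{3E_i/2}$ by Cauchy--Schwarz. It suffices to prove, by induction on $\nu$, that $\sqrt{1+E_i}\le1+3s\nu$ for all $i$.

The induction hypothesis makes Lemma \ref{lem:euler} available for the next run. By \eqref{eq:euler},
\[
(y_i^{k+1})^2\le(\hat y^k_i)^2=(y_i^k)^2+2hy_i^k(Hy^k)_i+O(h\eta R^2).
\]
Summing over $k$ gives $\sum_jH_{ij}M_{ij}\ge-O(1/T)$. Then \eqref{eq:step} yields
\[
E_i(S')=E_i(S)+2s\sum_jH_{ij}(\hat Z_{ij}-M_{ij})+O(\eta^2)\le E_i(S)+6s\sqrt{1+E_i(S)} .
\]
So $\sqrt{1+E_i}$ grows by at most $3s$ in this run.
\end{proof}

\subsection{Comparison with a Gaussian path}

Let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $H$, with eigenvectors $\phi_l$ orthonormal for $\langle\cdot,\cdot\rangle$. Then $\sum_l\phi_l(i)^2=1/\pi_i$, and the coordinates of $g$ in this basis are independent standard normal variables. Call $S$ \emph{admissible} if
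\[
\|H\|_\infty\le5\tau\qquad\text{and}\qquad\theta_1\le1+\frac1{20\tau}.
\]
Define
\[
\bar y^k=e^{t_kH}y^0,\qquad\bar M=\frac1N\sum_{k=0}^{N-1}\bar y^k\bar y^{k\top},\qquad v=\frac{\bar y^N}{\sqrt{2T}} .
\]
The covariance of $v$ and its weighted trace are
\[
V=\frac1{2T}\sum_le^{2T(\theta_l-1)}\phi_l\phi_l^\top,\qquad\mu=\sum_i\pi_iV_{ii}=\frac1{2T}\tr\,e^{2T(H-I)} .
\]
Let $k_0$ be the index with $t_{k_0}=T-\tau$, and put $\bar\theta=1+1/(10\tau)$. In this subsection $S$ is admissible.

\begin{lemma}\label{lem:moments}
\begin{enumerate}
\item[(a)] For $k_0\le k\le N$, $\ \E(\bar y_i^k)^2=O(e^{2(t_k-T)})\,(TV_{ii}+e^{-\tau})$.
\item[(b)] We have $\E\bar M=\sum_la_l\phi_l\phi_l^\top$, where $a_l\ge0$, $\sum_la_l=O(1+\mu)$, and $a_l\le e^{-2\tau}$ whenever $\theta_l<1-1/\tau$. Moreover $\|\E\bar M-V\|_{\omega,1}=O((1+\mu)/\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $e^{2(T-t_k)}\E(\bar y^k_i)^2=\sum_l\phi_l(i)^2e^{2t_k(\theta_l-1)}$. If $\theta_l\ge1-1/\tau$, then $e^{2t_k(\theta_l-1)}\le e^2e^{2T(\theta_l-1)}$. The remaining terms sum to at most $2ne^{2-2\tau}\le e^{-\tau}$.

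(b) Here $a_l=\frac1N\sum_{k<N}e^{2t_k\theta_l-2T}$. If $|\theta_l-1|\le1/\tau$, summing the geometric series gives
\[
a_l=(1+O(1/\tau))\,\frac{e^{2T(\theta_l-1)}}{2T}.
\]
If $\theta_l<1-1/\tau$, both $a_l$ and $e^{2T(\theta_l-1)}$ are at most $e^{-2\tau}$. Finally, $\|\phi_l\phi_l^\top\|_{\omega,1}\le3/2$.
\end{proof}

We also need the linearization of the run at $g=0$. Let $\tilde S^k$ and $\tilde Q^k$ be the matrices produced by the run when $g=0$. They are deterministic. Starting from $(x^0,y^0,u^0)$, define
\begin{equation}\label{eq:linear}
\begin{gathered}
\tilde y^{k+1}=\tilde x^k+\tfrac h2(\tilde Q^k\tilde x^k+\tilde u^k),\qquad\tilde u^{k+1}=\tilde Q^k\tilde y^{k+1},\\
\tilde x^{k+1}=\tilde y^{k+1}+\tfrac h2(\tilde u^{k+1}-\tilde u^k).
\end{gathered}
\end{equation}
These are the updates \eqref{eq:updates} and \eqref{eq:u} with $Q=\tilde Q^k$, $\kappa=0$ and no projection. The resulting vectors are linear in $g$.

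Let $\mG$ be the event that each coordinate of the centered Gaussian vectors $\bar y^0,\ldots,\bar y^N$ and $\tilde y^{k_0}-\bar y^{k_0}$ has square at most $\tau$ times its variance. Then
\[
\Pr(\mG^c)\le2n(N+2)e^{-\tau/2}\le e^{-\tau/3}.
\]
On $\mG$ we have $\|y^0\|\le\sqrt{n\tau}\,e^{-T}$ and $\|y^0\|_\infty\le1$, so Lemma \ref{lem:euler} applies. Write $\xi^k=y^k-\bar y^k$.

\begin{lemma}\label{lem:early}
On $\mG$, $\|\xi^k\|\le2e^{-7\tau/8}$ for $k\le k_0$, and $\|\xi^{k_0}\|^2=O(\tau^{-2})\,e^{-2\tau}(1+\mu)$.
\end{lemma}
\begin{proof}
We compare $\bar y$ with $\tilde y$, and then $\tilde y$ with $y$.
\begin{enumerate}
\item \underline{Drift of the multiplier.}
Write $\tilde y^k=\Phi_ky^0$. Lemma \ref{lem:euler} at $g=0$ gives $\|\tilde Q^k-H\|\le6\eta$. The induction in its proof then applies to \eqref{eq:linear}, for every starting vector. As $e^{hH}=I+hH+O(h\eta)$, we obtain
\[
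\|\Phi_{k+1}a-e^{hH}\Phi_ka\|=O(h\eta)\|\Phi_ka\|\qquad\text{for all }a .
\]
By induction, $\Phi_k$ is invertible and $\Phi_{k+1}=(I+D_k)e^{hH}\Phi_k$ with $\|D_k\|=O(h\eta)$.

Expand this product. Every term of $\Phi_k$ contains $k$ factors $e^{hH}$. Apply H\"older's inequality for the Schatten norms $\|\cdot\|_{(p)}$ of our inner product \cite{bhatia}, with $p=2k$ on these factors and $p=\infty$ on the others. Since $\|e^{hH}\|_{(2k)}^k=\|e^{t_kH}\|_{(2)}$, this gives
\[
\|\Phi_k-e^{t_kH}\|_{(2)}\le\big((1+O(h\eta))^k-1\big)\|e^{t_kH}\|_{(2)}=O(T\eta)\|e^{t_kH}\|_{(2)} .
\]
The matrices $\Phi_k$ do not depend on $g$. Hence $\E\|\tilde y^{k_0}-\bar y^{k_0}\|^2=O(T^2\eta^2)\,\E\|\bar y^{k_0}\|^2$. By Lemma \ref{lem:moments}(a), on $\mG$,
\begin{equation}\label{eq:lin-gauss}
\|\tilde y^{k_0}-\bar y^{k_0}\|^2=O(\tau T^3\eta^2)\,e^{-2\tau}(1+\mu).
\end{equation}

\item \underline{Size of the iterates.}
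Lemma \ref{lem:euler} gives $\|y^{k+1}\|\le(1+h\bar\theta)\|y^k\|$, and $e^{\bar\theta t}\le e^{\tau/10}e^t$ for $t\le T$. With \eqref{eq:norms}, it follows that on $\mG$,
\[
\|x^k\|_\infty,\ \|y^k\|_\infty,\ \|\bar y^k\|_\infty\ \le\ b_k:=e^{\tau/8}e^{t_k-T}.
\]
This proves the first claim. It also shows that the projection is inactive up to step $k_0$.

\item \underline{Nonlinear terms.}
The proximal map in \eqref{eq:prox} is nonexpansive, so $\|S^k-\tilde S^k\|_\omega\le2sb_k^2$. The Lipschitz bound on $\mZ$ and \eqref{eq:norms} give $\|Q^k-\tilde Q^k\|=O(\sqrt n\,b_k^2)$.

For $k<k_0$, compare the true step from $(x^k,u^k)$ with the linear step \eqref{eq:linear} from the same point. They differ by $O(h\sqrt n\,b_k^3)$ in $y$ and $x$, and by $O(\sqrt n\,b_k^3)$ in $u$. With $\tilde Q=\tilde Q^k$, the linear step is
\[
x^+=(I+h\tilde Q)x+\tfrac{h^2}4\tilde Q(\tilde Qx+u),\qquad u^+=\tilde Qx+\tfrac h2\tilde Q(\tilde Qx+u).
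\]
It satisfies
\[
\|x^+\|+h\tau^{-3}\|u^+\|\le\big(1+h\theta_1+O(h\tau^{-2})\big)\|x\|+O(h^2\tau)\|u\| .
\]
So it expands the norm $\|x\|+h\tau^{-3}\|u\|$ by at most $1+h\bar\theta$. In this norm, the distance between $(x^k,u^k)$ and $(\tilde x^k,\tilde u^k)$ is at most
\[
\sum_{l<k}e^{\tau/10}e^{t_k-t_l}\,O(h\sqrt n\,b_l^3)=O(e^{\tau/10}\sqrt n\,b_k^3).
\]
One further $y$ step gives $\|y^{k_0}-\tilde y^{k_0}\|=O(\tau^3e^{\tau/10}\sqrt n\,b_{k_0}^3)\le e^{-2\tau}$.
\end{enumerate}
Combining the last bound with \eqref{eq:lin-gauss} proves the second claim.
\end{proof}

After step $k_0$ the projection may be active. We bound its effect in terms of
\[
\Gamma=\sum_i\pi_iV_{ii}M_{ii}.
\]

\begin{lemma}\label{lem:late}
On $\mG$,
\begin{align}
\frac1N\sum_{k<N}\|\xi^k\|^2+\big\|y^N/\sqrt{2T}-v\big\|^2&=O(\tau^{-4})(1+\mu+\Gamma),\label{eq:err}\\
\|M-\bar M\|_{\omega,1}&=O(\tau^{-3/2})(1+\mu+\Gamma).\label{eq:MM}
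\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:euler}, the vector $\hat y^k-\bar y^{k+1}$ equals $(I+hH)\xi^k$ up to an error of norm $O(h\eta)(\|\xi^k\|+\|\bar y^k\|)$. Therefore
\[
\|\hat y^k-\bar y^{k+1}\|^2\le(1+2h\bar\theta)\|\xi^k\|^2+O(h\eta)\|\bar y^k\|^2 .
\]

Suppose the projection changes coordinate $i$, say $\hat y_i^k=R+a$ with $a>0$. The other sign is symmetric. By \eqref{eq:euler}, $a\le6h\tau R$ and $y^k_i\ge R/2$. With $z=\bar y_i^{k+1}$, the squared error in this coordinate increases by
\[
(R-z)^2-(R+a-z)^2\le2a(z-R)\le\frac{az^2}{2R}\le\frac{12h\tau}{R^2}(y_i^k)^2z^2 .
\]
Consequently
\[
\|\xi^{k+1}\|^2\le(1+2h\bar\theta)\|\xi^k\|^2+O(h\eta)\|\bar y^k\|^2+\frac{12h\tau}{R^2}\sum_i\pi_i(y_i^k)^2(\bar y_i^{k+1})^2 .
\]

For $k\ge k_0$, Lemma \ref{lem:moments}(a) shows that on $\mG$ both $(\bar y^k_i)^2$ and $(\bar y^{k+1}_i)^2$ are $O(\tau e^{2(t_k-T)})(TV_{ii}+e^{-\tau})$. Multiply the recursion by $e^{2(T-t_{k+1})}$ and iterate from $k_0$. The accumulated growth factor is at most $e^{2\tau(\bar\theta-1)}=O(1)$. Using Lemma \ref{lem:early} and $h\sum_{k<N}(y_i^k)^2=TM_{ii}$, we get for $k_0\le k\le N$
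\begin{align*}
e^{2(T-t_k)}\|\xi^k\|^2&=O\Big((\tau^{-2}+\eta\tau^2T)(1+\mu)+\frac{\tau^2T^2}{R^2}\,\Gamma+\tau^2Te^{-\tau}\Big)\\
&=O(\tau^{-2})(1+\mu+\Gamma).
\end{align*}
Now $\frac1N\sum_{k<N}e^{2(t_k-T)}=O(1/T)$, and the indices $k<k_0$ are covered by Lemma \ref{lem:early}. This proves \eqref{eq:err}.

By \eqref{eq:norms}, $\|M-\bar M\|_{\omega,1}\le\frac3{2N}\sum_{k<N}\|\xi^k\|(\|\xi^k\|+2\|\bar y^k\|)$. On $\mG$ we have $\frac1N\sum_{k<N}\|\bar y^k\|^2\le\tau\sum_la_l=O(\tau(1+\mu))$. Cauchy--Schwarz and \eqref{eq:err} give \eqref{eq:MM}.
\end{proof}

\subsection{Descent of the dual potential}

Define
\[
\Psi(S)=3+\varphi(S)+\frac{\mu}{2T},
\]
where $\mu$ is regarded as a function of $S$. Let $Z^\star$ solve \eqref{eq:main}. Since $Z^\star\succeq0$ and $\sum_i\pi_iZ^\star_{ii}\le1$, every $S$ satisfies
\begin{equation}\label{eq:weak}
\langle S-I,Z^\star\rangle_\omega\le\max\{\theta_1-1,0\}.
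\end{equation}
Testing the definition of $\varphi$ at $Z^\star_\Omega$ gives $\varphi(S)\ge-2-\max\{\theta_1-1,0\}$. In addition,
\[
\theta_1-1\le\frac{\log(2T\mu)}{2T}\le\frac{\log(4T)}{2T}+\frac\mu{4T}.
\]
Therefore
\begin{equation}\label{eq:lower}
\Psi(S)\ge\frac\mu{4T}\ge0\quad\text{for all }S,\qquad\text{and}\qquad\Psi(0)=O(1).
\end{equation}

We split $\omega$ into small blocks. A \emph{block} $B$ is either a pair $\{i,j\}$ in $\Omega$ with $i\ne j$, of weight $w_B=\omega_{ij}$, or a singleton $\{i\}$, of weight $w_B=\pi_i-\sum_{j\ne i}\omega_{ij}\ge\pi_i/2$. Then $\sum_Bw_B\le1$. Write $A_B$ for a principal submatrix. For symmetric $A$ and $A'$,
\begin{equation}\label{eq:blocks}
\langle A,A'\rangle_\omega=\sum_Bw_B\langle A_B,A'_B\rangle_F,\qquad\tfrac12\|A\|_{\omega,1}\le\sum_Bw_B\|A_B\|_F\le\|A\|_{\omega,1}.
\end{equation}
Put $d_B=\|V_B-Z_B\|_F$ and $\chi=\sum_Bw_B\min\{d_B,d_B^2\}$. By \eqref{eq:blocks} and Cauchy--Schwarz,
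\begin{equation}\label{eq:chi}
\|V-Z\|_{\omega,1}\le2(\chi+\sqrt\chi),\qquad\mu\le1+\|V-Z\|_{\omega,1}\le2+3\chi .
\end{equation}

\begin{lemma}\label{lem:descent}
If $S$ is admissible, then
\[
\E\Big[\one_\mG\Big(\Psi(S')+\frac s{4\tau}\Gamma\Big)\Big]\le\Psi(S)-\frac s2\chi+O\Big(\frac s\tau\Big).
\]
\end{lemma}
\begin{proof}
The first two steps take place on $\mG$.
\begin{enumerate}
\item \underline{Expansion.}
Let $\Delta=S'-S$, so that $\|\Delta\|_{\max}\le3\eta$. Smoothness of $\varphi$ gives
\[
\varphi(S')\le\varphi(S)-\langle\Delta,Z\rangle_\omega+O(\tau\eta^2).
\]
The Golden--Thompson inequality \cite{bhatia} states that $\tr\,e^{A+A'}\le\tr(e^Ae^{A'})$ for self-adjoint $A,A'$. Also $e^{2T\mH(\Delta)}=I+2T\mH(\Delta)+O(T^2\eta^2)$ in operator norm. Hence
\[
\frac{\mu(S')}{2T}\le\frac\mu{2T}+\langle\Delta,V\rangle_\omega+O(T\eta^2\mu).
\]
Since $T\eta^2=s/\tau^2$, equation \eqref{eq:step} yields
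\begin{equation}\label{eq:expand}
\frac{\Psi(S')-\Psi(S)}s\le-\langle M,V-Z\rangle_\omega+\langle\hat Z,V-Z\rangle_\omega+O\Big(\frac{1+\mu}\tau\Big).
\end{equation}

\item \underline{Truncation.}
Call $B$ \emph{light} if $\|V_B\|_F\le10$, and \emph{heavy} otherwise. Let $\check V_B=V_B$ for light blocks and $\check V_B=10V_B/\|V_B\|_F$ for heavy blocks. All $M_B$ and $V_B$ are positive semidefinite, so \eqref{eq:blocks} gives two lower bounds:
\[
\langle M,V\rangle_\omega\ge\frac\Gamma2,\qquad\langle M,V\rangle_\omega\ge\sum_Bw_B\langle M_B,\check V_B\rangle_F .
\]
The first keeps only the singletons. Average the two with weights $1/\tau$ and $1-1/\tau$, and set $P_B=(1-1/\tau)\check V_B-Z_B$. These matrices do not depend on $g$, and $\|P_B\|_F\le12$. By \eqref{eq:MM},
\begin{align*}
\langle M,V-Z\rangle_\omega&\ge\frac\Gamma{2\tau}+\sum_Bw_B\langle M_B,P_B\rangle_F\\
&\ge\frac\Gamma{4\tau}+\sum_Bw_B\langle\bar M_B,P_B\rangle_F-O\Big(\frac{1+\mu}\tau\Big).
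\end{align*}
Here the gain $\Gamma/(2\tau)$ has absorbed the non-Gaussian error $O(\tau^{-3/2}\Gamma)$.

For the second term of \eqref{eq:expand}, use \eqref{eq:step}, with $d_B\le12$ on light blocks and $\|\hat Z_B\|_F\le4$ on heavy blocks. This gives $\langle\hat Z,V-Z\rangle_\omega\le K+O(\tau^{-5})$, where
\[
K=\sum_{B\text{ light}}w_B\langle Z_B,V_B-Z_B\rangle_F+4\sum_{B\text{ heavy}}w_Bd_B .
\]
The number $K$ does not depend on $g$. Since $\|V\|_{\omega,1}\le\frac32\mu$, it satisfies $|K|=O(1+\mu)$.

\item \underline{Expectation.}
A centered Gaussian variable $\gamma$ satisfies $\E[\one_{\mG^c}\gamma^2]\le\sqrt{3\Pr(\mG^c)}\,\E\gamma^2$. Together with Lemma \ref{lem:moments}(b), this gives $\|\E[\one_\mG\bar M]-V\|_{\omega,1}=O((1+\mu)/\tau)$. Thus
\[
\E\Big[\one_\mG\Big(\frac{\Psi(S')-\Psi(S)}s+\frac\Gamma{4\tau}\Big)\Big]\le K-\sum_Bw_B\langle V_B,\check V_B-Z_B\rangle_F+O\Big(\frac{1+\mu}\tau\Big).
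\]
On the right, a light block contributes exactly $-w_Bd_B^2$. A heavy block has $d_B\le1.2\|V_B\|_F$, so it contributes at most $w_B(4d_B-8\|V_B\|_F)\le-w_Bd_B$. The right side is therefore at most $-\chi+O((1+\mu)/\tau)$. By \eqref{eq:chi}, this is at most $-\chi/2+O(1/\tau)$.
\end{enumerate}
The lemma follows because $\Psi(S)\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:sum}

A subscript $\nu$ now refers to run $\nu$, and $S_\nu$ is the multiplier at its start. Let $\mA_\nu$ be the event that $S_0,\ldots,S_\nu$ are admissible and that $\mG_0,\ldots,\mG_{\nu-1}$ occur. It is determined by the runs before run $\nu$, and $\mA_0$ always holds. On $\mA_\nu$ we take $V_\nu$ and $v_\nu$ as defined above. Elsewhere we set both to zero. Then $v_\nu$ has the required conditional law.

\paragraph{Summing the descent}
Let $q_\nu$ be the probability that $\mA_\nu\cap\mG_\nu$ holds and $\mA_{\nu+1}$ fails. By Lemma \ref{lem:bounded}, on this event $S_{\nu+1}$ must violate the eigenvalue condition. Then \eqref{eq:lower} gives $\Psi(S_{\nu+1})\ge e^{\tau/10}/(8T^2)$.

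Multiply the inequality of Lemma \ref{lem:descent} by $\one_{\mA_\nu}$, take expectations, and sum over $\nu<J$. Since $\Psi\ge0$,
\[
\frac{e^{\tau/10}}{8T^2}\sum_\nu q_\nu+\frac s2\sum_\nu\E[\one_{\mA_\nu}\chi_\nu]+\frac s{4\tau}\sum_\nu\E[\one_{\mA_\nu\cap\mG_\nu}\Gamma_\nu]\le\Psi(0)+O\Big(\frac{sJ}\tau\Big)=O(1).
\]
In particular $\Pr(\mA_J^c)\le Je^{-\tau/3}+\sum_\nu q_\nu\le e^{-\tau/20}$. From now on $\E$ also averages over the random index $\nu$. Using $sJ=\tau$ and \eqref{eq:chi}, we obtain
\begin{equation}\label{eq:avg}
\E[\one_{\mA_\nu}\chi_\nu]=O(1/\tau),\qquad\E[\one_{\mA_\nu}\mu_\nu]=O(1),\qquad\E[\one_{\mA_\nu\cap\mG_\nu}\Gamma_\nu]=O(1).
\end{equation}

\paragraph{Feasibility and the Gaussian approximation}
Outside $\mA_\nu$ we have $\|Z_\nu-V_\nu\|_{\omega,1}\le3/2$. So \eqref{eq:T2} follows from \eqref{eq:chi}, \eqref{eq:avg} and Jensen's inequality.

For \eqref{eq:T3}, the event $\mA_\nu\cap\mG_\nu$ contributes $O(\tau^{-4})$, by \eqref{eq:err} and \eqref{eq:avg}. Its complement contributes an amount exponentially small in $\tau$, because $\|y_\nu\|\le R$ always and
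\[
\E[\one_{\mA_\nu\setminus\mG_\nu}\|v_\nu\|^2]\le\sqrt3\,e^{-\tau/6}\,\E[\one_{\mA_\nu}\mu_\nu].
\]

\paragraph{Objective value}
Work on $\mA_J$. The matrix $Z_\nu$ minimizes $F+\langle S_\nu,\cdot\rangle_\omega$. Comparing it with $Z^\star_\Omega$, and using \eqref{eq:weak} and admissibility, gives
\[
f(Z_\nu)\le p^\star+\langle I-S_\nu,Z_\nu\rangle_\omega+O(1/\tau).
\]
Expand $\|S_{\nu+1}-I\|_\omega^2$ by \eqref{eq:step}. Since $\|S_\nu\|_\omega\le4\tau$ and $\eta^2/s=\tau^{-4}$,
\[
\langle I-S_\nu,Z_\nu\rangle_\omega=\frac{\|S_\nu-I\|^2_\omega-\|S_{\nu+1}-I\|_\omega^2}{2s}+\langle I-S_\nu,M_\nu\rangle_\omega+O(\tau^{-4}).
\]
The first term on the right telescopes. Its average over $\nu$ is at most $\|I\|^2_\omega/(2sJ)=1/(2\tau)$.

For the second term, let $\Lambda=(1+1/\tau)I-\mH(S_\nu)$. This operator is positive semidefinite and has norm $O(\tau)$. Hence, for the iterates of run $\nu$,
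\[
\langle I-S_\nu,M_\nu\rangle_\omega\le\frac1N\sum_{k<N}\langle y^k,\Lambda y^k\rangle\le\frac2N\sum_{k<N}\langle\bar y^k,\Lambda\bar y^k\rangle+\frac{O(\tau)}N\sum_{k<N}\|\xi^k\|^2 .
\]
Both sums on the right are nonnegative. When taking expectations, we may therefore enlarge $\mA_J$ to $\mA_\nu$ in the first and to $\mA_\nu\cap\mG_\nu$ in the second. By Lemma \ref{lem:moments}(b), the first term has conditional expectation
\[
2\sum_la_l(1+1/\tau-\theta_l)=O((1+\mu_\nu)/\tau).
\]
By \eqref{eq:err}, the second is $O(\tau^{-3})(1+\mu_\nu+\Gamma_\nu)$. So \eqref{eq:avg} gives
\[
\E[\one_{\mA_J}(f(Z_\nu)-p^\star)]\le O(1/\tau).
\]
Outside $\mA_J$ we have $f(Z_\nu)-p^\star\le2$, and this event has probability at most $e^{-\tau/20}$. This proves \eqref{eq:T1}. \qed

\end{document}
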